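# Bundled Learned Sort: a Tight Lower Bound for Key-by-Key Learned Sorting and an Algorithm That Beats It Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned Sorts and Learned Indexes evaluate a model of the key distribution at one key at a time. Their guarantees require a well-behaved density, and it has been open whether better models can remove this requirement. We prove that they cannot, and we determine the optimal cost. Consider a real RAM that can round a number to an array index, and densities whose maximum is at most $\rho$ times their minimum. The optimal expected cost per key is $\Theta(\min\{\log n,\ 1+\log\rho/\log n\})$. The lower bound allows every arithmetic model, unlimited memory, and full knowledge of the density. Recursive piecewise constant models attain it.

We then propose Bundled Learned Sort, which evaluates its models at weighted sums of keys and spends $\mathcal O(\log\log n\,(\log\log\rho)^2)$ expected time per key. For $\rho=2^{\log^2 n}$, key-by-key sorting needs $\Omega(n\log n)$ operations, while our algorithm needs $\mathcal O(n(\log\log n)^3)$.

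## 1 Introduction

A Learned Sort fits a model to the cumulative distribution function (CDF) of its input and uses the model to send each key close to its final position (Kraska et al., 2019; Kristo et al., 2020). Sato & Matsui (2025) proved that a piecewise constant function (PCF) gives $\mathcal O(n\log\log n)$ expected time when the density satisfies $0<\sigma_1\le f\le\sigma_2<\infty$. They asked how far this theory extends, for both sorting and indexing, and suggested that more refined CDF models might give stronger guarantees.

Existing lower bounds do not answer this question. The bounds for comparison sorting exclude rounding, which is how a prediction becomes an address. The bounds for Learned Indexes restrict the size or the form of the model.

We answer the question in two steps. First, we show that **no CDF model improves on recursive PCFs** by more than a constant factor, in the worst case over densities with $\sigma_2/\sigma_1\le\rho$ (Theorem 3.5). For indexing, this covers every data structure on our machine, whatever its space. For sorting, it covers every algorithm in which each computed number involves $\mathcal O(1)$ keys outside the training set. We also find the tail exponent at which linear time becomes impossible for a fixed unbounded density (Theorem 3.6).

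Second, we show that **changing the input of the model gives an exponential improvement** (Theorem 3.9). Bundled Learned Sort adds together keys that have behaved alike so far. One PCF evaluation at the sum then reveals the next digit of all of them. The table gives the expected complexities, in the worst case over each class.

| Density on $[0,1]$ | Optimal key-by-key sort | Bundled Learned Sort |
|---|---|---|
| $\sigma_2/\sigma_1\le\rho$ | $\Theta\big(n\min\{\log n,\,1+\frac{\log\rho}{\log n}\}\big)$ | $\mathcal O(n\log\log n\,(\log\log\rho)^2)$ |
| $\sigma_2/\sigma_1\le 2^{\log^c n}$, fixed $c\ge2$ | $\Theta(n\log n)$ | $\mathcal O(n(\log\log n)^3)$ |
| $\Pr[\log f(X)>s]=\mathcal O(s^{-a})$, $0<a<\frac12$ | $\Theta(n\log^{1-2a}n)$ | $\mathcal O(n)$ |
| The same, $a\ge\frac12$ | $\Theta(n)$ | $\mathcal O(n)$ |

Section 2 covers earlier work. Section 3 gives the lower bounds and the algorithm. Section 4 discusses their scope, and Section 5 concludes. Appendix A proves the lemmas.

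## 2 Related Work

Our results concern learned sorting (Section 2.1) and indexing (Section 2.4). They draw on lower bound techniques (Section 2.2) and on non-comparison sorting (Section 2.3).

### 2.1 Algorithms with Machine Learning

The practical Learned Sorts train on a small sample and then evaluate the model at every key. Sato & Matsui (2025) and Zeighami & Shahabi (2024a) obtained $\mathcal O(n\log\log n)$ bounds for recursive versions, under distributional assumptions. From the former we take the scheme of recursive bucketing with a standard sort as a fallback.

### 2.2 Comparison Sorts and Lower Bounds

The $\Omega(n\log n)$ bound extends to algebraic computation trees (Ben-Or, 1983). Mansour et al. (1991) and Ben-Amram & Galil (2001) studied lower bounds for machines with floor or indirect addressing. Yao (1981) showed that binary search is optimal over a huge universe when a table may hold only the keys.

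We count sign patterns of circuits with real parameters, as Goldberg & Jerrum (1995) did to bound VC dimension. That technique usually bounds the size of a model. We apply it to the frequently visited part of a model of unlimited size, which turns it into a time bound.

### 2.3 Non-Comparison Sorts

Recursive equal-width bucketing is classical (Dobosiewicz, 1978; Ehrlich, 1981). One bucketing pass followed by MergeSort already takes linear expected time when $\int f\log^+ f<\infty$ (Devroye, 1986). Our matching key-by-key algorithm is of this classical kind, and is essentially the forward radix sort of Andersson & Nilsson (1994).

Faster algorithms exist when any part of a key can be extracted in one step (Kirkpatrick & Reisch, 1984; Andersson & Nilsson, 1994; Han & Thorup, 2002). The $\mathcal O(n\sqrt{\log n})$ algorithm of Han (2020) for real keys rounds to integers of unbounded length. Such rounding, together with exact arithmetic, is unrealistically powerful (Schönhage, 1979). We round only to array indices, as Learned Sorts do.

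Several keys share a word in packed and signature sorting (Andersson et al., 1998) and in batched point location (Chan & Pătraşcu, 2007). Those methods first cut the keys into short pieces. We add whole keys, whose digits overlap, and decode the sum from a table of likely outcomes. This is related to typical-set decoding in source coding.

### 2.4 Learned Index

Zeighami & Shahabi (2023) and Croquevielle et al. (2025) proved sublogarithmic and constant expected query times for bounded and square-integrable densities. Zeighami & Shahabi (2024b) bounded from below the model size needed for a given accuracy. Croquevielle et al. (2026) proved an $\Omega(\log(n/K))$ query bound for a class of piecewise models with $K$ pieces. They left open the cost of routing a query to its piece. Our bound counts routing and holds for any $K$.

## 3 Methods

Section 3.1 fixes the model of computation. Section 3.2 determines the cost of key-by-key inference, and Section 3.3 presents Bundled Learned Sort.

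### 3.1 Notation and Setup

Logarithms are to base 2. The machine has $\mathcal O(\log n)$-bit words with the usual operations, and it can draw uniform random integers. It also has exact real registers with $+,-,\times,/$, the comparison $\ge$, and conversion from words. A real number becomes a word only through
$$\mathrm{rd}_N(y)=\max\{-1,\min\{N,\lfloor y\rfloor\}\},\qquad N=n .$$
Rounding to a range $n^{\mathcal O(1)}$ takes $\mathcal O(1)$ such steps. Algorithms may be randomized, but they always halt with the correct answer.

In distributional statements, the $n$ keys are independent with density $f$ on $[0,1]$, and $X\sim f$. For $\rho\ge4$, let $\mathfrak F_\rho$ be the set of densities with $\sup f\le\rho\inf f$, and put
$$\Lambda=\min\{\log n,\ 1+\log\rho/\log n\}.$$
An *index* stores any number of words and reals, which may depend arbitrarily on the keys and on $f$. It must return the rank of an independent query $X$.

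The following definition makes "key by key" precise.

**Definition 3.1.** A sorting algorithm may at any time declare a key to be a *training key*. It may load as a *constant* any real function of $f$, $n$, its random choices, the training keys declared so far, and the outcomes of earlier roundings and comparisons. The *support* of the input $x_i$ is $\{i\}$, and that of a constant is empty. The support of an arithmetic result is the union of the supports of its operands. The algorithm is *$k$-local* if every support contains at most $k$ non-training keys.

A sort that fits any model to a sample, evaluates it at each key, and finishes with comparisons is 1-local. PCF Learned Sort is 3-local with no training keys, because it combines a key only with the minimum and maximum of its bucket. Our lower bounds count only operations on real registers. Training and all computation on words are free.

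### 3.2 The Limit of the Learned-Sort Framework

**A hard density.** A *program of range $N$* is a rooted tree that processes one input $x\in[0,1]$. Each internal node does one of three things:

- It loads an arbitrary real constant.
- It applies an arithmetic operation to two values, each of which is $x$ or was computed at an ancestor.
- It branches on $\mathrm{rd}_N(y)$ for one such value $y$.

Every input reaches a leaf without an undefined operation. Its *cost* is the number of internal nodes on its path. The program *cuts* an interval if two points of the interval follow different paths.

**Lemma 3.2.** *For all integers $H,N\ge1$, there are $2^H$ closed subintervals of $[0,1]$, of equal length and with disjoint interiors, such that the following hold. The uniform density $g$ on their union satisfies*
$$g\le\big(32(N+1)2^H\big)^{20H}.$$
*Every program of range $N$ that cuts at least a quarter of the intervals has expected cost at least $H/64$ on $x\sim g$.*

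The intervals form stage $H$ of a random Cantor set. To cut many of the $2^h$ intervals of stage $h$, a program needs $\Omega(2^h)$ nodes that are each visited with probability at least $2^{-h}$. Every stage therefore adds a constant to the expected cost. Appendix A.1 gives the proof.

**Lemma 3.3.** *Let $n$ be sufficiently large. Take $g$ from Lemma 3.2 with $N\ge n$ and $H\le\frac12\log n$. Let $f\ge\lambda g$, where $\lambda\ge n^{-1/4}$. Then every index has expected query cost $\Omega(\lambda H)$. Every $k$-local sort with at most $\frac59\lambda n$ training keys has expected cost $\Omega(\lambda nH/k)$.*

Once all other keys are fixed, a sorting algorithm acts on $x_i$ as a program. Locality ensures that each operation belongs to few of these programs. Appendix A.2 gives the proof.

**Tight bounds.** The upper bounds use the following estimate, proved in Appendix A.3.

**Lemma 3.4.** *Let $\varepsilon$ be the distance from $X$ to the nearest of at most $n$ further independent samples from $f$. For $s\ge2\log n$,*
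$$\Pr[\log(1/\varepsilon)\ge s]\le\Pr[\log f(X)>s/4]+2\cdot2^{-s/4}.$$

**Theorem 3.5.** *For all sufficiently large $n$ and all $\rho\ge4$, there is $f\in\mathfrak F_\rho$ on which*

1. *every index has expected query cost $\Omega(\Lambda)$, and*
2. *every $k$-local sort with at most $n/2$ training keys has expected cost $\Omega(n\Lambda/k)$.*

*Conversely, recursive PCFs give an index with expected query cost $\mathcal O(\Lambda)$ and a 1-local sort with expected cost $\mathcal O(n\Lambda)$, for every $f\in\mathfrak F_\rho$. They do not need to know $f$ or $\rho$.*

*Proof.* Put $H=\lfloor\min\{\frac12\log n,\ \log(\rho/10)/(40\log n)\}\rfloor$. If $H<1$, then $\Lambda=\mathcal O(1)$. The uniform density then suffices, since the query and every non-training key must enter some operation.

Otherwise $H=\Omega(\Lambda)$. Lemma 3.2 with $N=n$ gives $g\le n^{40H}\le\rho/10$. Hence $f=(9g+1)/10$ belongs to $\mathfrak F_\rho$, and Lemma 3.3 applies with $\lambda=9/10$.

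For the upper bound, let $b=\lceil\sqrt n\rceil$. In each round, divide every active bucket into $b$ bins of equal width. A radix sort of the pairs (bucket, bin) takes $\mathcal O(b)$ time plus $\mathcal O(1)$ per active key. A bucket whose keys are all equal becomes inactive. After $\lceil\log n\rceil$ rounds, apply MergeSort to the active buckets.

The index stores the same subdivision of the nonempty bins, with one table for each. A query stops at its first empty bin, which stores its rank. After $\lceil\log n\rceil$ rounds it switches to binary search.

A key or query at distance $\varepsilon$ from the other keys costs $\mathcal O(\min\{\log n,\ 1+\log(1/\varepsilon)/\log n\})$. By Lemma 3.4, the expectation of this cost is
$$\mathcal O\Big(1+\frac1{\log n}\int_0^{\log^2n}\Pr[\log f(X)>s/4]\,ds\Big).\tag{1}$$
For $f\in\mathfrak F_\rho$ we have $f\le\rho$, so (1) is $\mathcal O(\Lambda)$. ∎

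The hard density above depends on $n$. The next theorem treats a fixed density. We say that $f$ has *tail exponent $a$* if $\Pr[\log f(X)>s]=\mathcal O(s^{-a})$.

**Theorem 3.6.** *On every density with tail exponent $a\in(0,\frac12]$, the 1-local sort above has expected cost $\mathcal O(n\log^{1-2a}n)$. For each $a\in(0,\frac12)$, there is one density with tail exponent $a$ on which every $k$-local sort with $\mathcal O(n/\log n)$ training keys has expected cost $\Omega(n\log^{1-2a}n/k)$, for all large $n$.*

*Proof.* The upper bound follows from (1).

For $j\ge0$, let $g_j$ be the density of Lemma 3.2 with $H=2^j$ and $N=2^{2^{j+2}}$. Then $\log\sup g_j=\mathcal O(4^j)$. Define
$$f=\sum_{j\ge0}\lambda_jg_j,\qquad\lambda_j=(1-4^{-a})4^{-aj}.$$
For large $s$, choose $J$ with $4^J=\Omega(s)$ and $g_j\le2^{s-1}$ for all $j\le J$. Wherever $f>2^s$, the terms with $j>J$ contribute at least $f/2$. Therefore
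$$\Pr[\log f(X)>s]\le2\sum_{j>J}\lambda_j=\mathcal O(s^{-a}).$$

Given $n$, choose $j$ with $2^{j+1}\le\log n<2^{j+2}$. Then $\lambda_j=\Theta(\log^{-2a}n)$, so the number of training keys is $o(\lambda_jn)$. Apply Lemma 3.3 to $g_j$. ∎

**Alternative CDF models.** Programs already include splines, trees of linear models, and ReLU networks. Smooth activations do not remove the obstacle either. The next theorem, proved in Appendix A.4, covers $\exp$, $\log$, real powers, the sigmoid, and $\tanh$ (Wilkie, 1996).

**Theorem 3.7.** *Add to the machine finitely many unary or binary operations that are definable in one o-minimal expansion of the real field. For every large $n$, there is a density with $0<\inf f\le\sup f<\infty$ on which every index has expected query cost $\Omega(\log n)$. On the same density, every $k$-local sort with at most $n/2$ training keys has expected cost $\Omega(n\log n/k)$.*

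### 3.3 Bundled Learned Sort

On the hard density, a rounding can return $\log n$ bits, but the next digit of a key carries only about one bit of new information. We use the remaining capacity to advance many keys at once.

**Parameters.** The bucketing procedure receives $m$ keys in $[0,1]$ and an integer $d\ge1$ with $\log m\ge20d^2$. It sets
$$L=2^d,\qquad B=\Big\lfloor\frac{\log m}{20d}\Big\rfloor,\qquad\alpha=2^{dB},\qquad\beta=2m^{20},\qquad\delta=m^{79/80}.$$
Thus $L\le2^B\le\alpha$ and $m^{1/40}\le\alpha\le m^{1/20}$. It makes three independent random choices:

- A uniform multiple $s$ of $\beta^{-L-1}$ in $[0,\frac12)$. Each key $x_i$ is replaced by $y_i=x_i/2+s$.
- A sample of $\alpha$ keys, drawn with replacement.
- Multipliers $c_1,\dots,c_d$, each a uniform multiple of $1/\beta$ in $[0,1)$.

**Cells and types.** A *cell of depth $\ell$* is an interval $[t\beta^{-\ell},(t+1)\beta^{-\ell})\subseteq[0,1)$ with $t$ an integer. Its weight $w$ is the number of samples in it, and it is *occupied* if $w>0$. The *terminal cell* of a key is its first unoccupied cell of depth at most $L$. If there is none, it is the key's cell of depth $L$. The terminal cells are the buckets.

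A *type* is a tuple of $2^j$ occupied cells of the same depth. The weight $W(\mathbf v)$ of a tuple is the product of the weights of its cells. For a type $\mathbf v$ and a tuple $\mathbf u$ of equal length, write
$$\mathbf v\rightsquigarrow\mathbf u\quad\text{if}\quad u_a\subseteq v_a\text{ for all }a\quad\text{and}\quad W(\mathbf u)\ge2^{-B}W(\mathbf v).$$
In words, $\mathbf u$ is a likely continuation of $\mathbf v$. At any one depth there are at most $2^B$ such tuples $\mathbf u$, because their weights sum to at most $W(\mathbf v)$.

**Bundles.** A *bundle of level 0* is one key, and its value is $z=y_i$. A bundle $P$ of level $j$ is an ordered pair of disjoint bundles $P_0,P_1$ of level $j-1$. Its value is
$$z(P)=z(P_0)+c_jz(P_1).$$
A bundle is *free* if it is not part of another. Let $P(\ell)$ be the tuple of depth-$\ell$ cells that contain its keys. For a type $\mathbf v$, define $z(\mathbf v)$ by the same recursion, applied to the left endpoints of its cells.

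**Training.** Let $\mathcal F_0$ consist of the occupied cells of depth at most $L$. For $1\le j\le d$, let
$$\mathcal F_j=\{\mathbf u\text{ of depth at most }L:\ \mathbf{vv}\rightsquigarrow\mathbf u\text{ for some }\mathbf v\in\mathcal F_{j-1}\},$$
where $\mathbf{vv}$ denotes concatenation. Let $\mathcal C$ be the closure of $\bigcup_j\mathcal F_j$ under taking left and right halves.

Each $\mathbf v\in\mathcal C$ of depth $\ell<L$ receives a sparse PCF with bin index
$$i_{\mathbf v}(z)=\big\lfloor(z-z(\mathbf v))\,\beta^{\ell+2}/L\big\rfloor .$$
The *candidates* of $\mathbf v$ are the types $\mathbf u$ of depth $\ell+2$ with $\mathbf v\rightsquigarrow\mathbf u$. For each candidate, we write its tuple of parent cells into the bins $i_{\mathbf v}(z(\mathbf u))$ and $i_{\mathbf v}(z(\mathbf u))+1$. If several entries fall into one bin, any one of them is kept.

**Inference.** In Algorithm 1, `v0` and `v1` are the halves of the type `v`. Within a round, each result of `Next` is cached at its bundle.

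**Algorithm 1: Bundled bucketing**

```
make every key a free bundle of type ([0,1))
for l = 0, ..., L-1:
    while two free bundles of level < d have the same type v:
        join them into a free bundle P of type vv;  birth(P) <- vv
    for each bundle P that is now free, with type v:  Advance(P, v)
read the cells of the remaining keys from the types of the free bundles

Advance(P, v):
    if P has level 0:
        compute its next cell directly
        if that cell is unoccupied, retire the key to it
        otherwise make P free, with that cell as its type
    else:
        u <- Next(P, v)
        if u != FAIL and birth(P) ~> u:  make P free, with type u
        else:  discard P;  Advance(P0, v0);  Advance(P1, v1)    (a split)

Next(P, v):
    if P has level 0:  u <- its next cell, computed directly
    else if bin i_v(z(P)) has an entry:  return that entry
    else:                                                       (a miss)
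        u0 <- Next(P0, v0);  u1 <- Next(P1, v1)
        if either is FAIL, return FAIL;  otherwise u <- u0 u1
    return u if v ~> u, and FAIL otherwise
```

At the end, the procedure checks that every key lies in its reported cell and that every unoccupied terminal cell holds fewer than $\delta$ keys. It reports failure if a check fails, a step is undefined, or it exceeds a time budget of $\mathcal O(md^2)$.

**Lemma 3.8.** *Bundled bucketing takes $\mathcal O(md^2)$ time, including training. On every input, it reports failure with probability $\mathcal O(1/m)$. Otherwise it returns correctly ordered buckets, each of which has fewer than $\delta$ keys or diameter at most $2^{-L}$.*

The proof, in Appendix A.5, rests on three facts. First, only equal types are joined, so a level multiplies the number of types by $2^{\mathcal O(B)}$ and does not square it. Second, random multipliers keep wrong candidates away from the true sum. Third, each split or miss is paid for by $B$ bits of information about the keys, and each key has only $\mathcal O(dB)$ such bits.

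**The sorting algorithm.** Bundled Learned Sort scales the keys to $[0,1]$ and radix sorts them by $\lfloor n^2x_i\rfloor$. It then processes each bucket with $d=1$. An array of $m$ keys is processed as follows.

1. If all keys are equal, stop.
2. If $\log m<20d^2$, use MergeSort.
3. Otherwise run bundled bucketing, and use MergeSort if it fails.
4. If it succeeds, process each bucket recursively. Use $d$ for a bucket with fewer than $\delta$ keys, and $2d$ for any other bucket.

Let $\varepsilon_i$ be the distance, after scaling, from $x_i$ to the nearest different key.

**Theorem 3.9.** *On every array of real numbers, Bundled Learned Sort has worst-case complexity $\mathcal O(n\log n)$ and expected complexity*
$$\mathcal O\Big(n+\log\log n\sum_{i:\ \varepsilon_i\le n^{-2}}\big(\log\log(1/\varepsilon_i)\big)^2\Big).$$

*Proof.* Fix $i$, and consider the calls that contain $x_i$ and get past step 1. If there is such a call, then $\varepsilon_i\le n^{-2}$.

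A call with $d>1$ lies inside a bucket of diameter at most $2^{-2^{d/2}}$ and contains a key different from $x_i$. Hence all these calls have $d\le2\log\log(1/\varepsilon_i)$.

Each call costs $\mathcal O(d^2)$ per key in expectation. For step 2 this follows from its condition. For step 3 it follows from Lemma 3.8, since failure adds only $\mathcal O((\log m)/m)$ per key.

From one call to the next, either $\log m$ shrinks by the factor $79/80$ or $d$ doubles. Each can happen $\mathcal O(\log\log n)$ times, which gives the expected bound.

For the worst case, a call that recurses has $20d^2\le\log m$. The costs per key of the calls followed by shrinking are thus bounded by a geometric series with sum $\mathcal O(\log n)$. The same holds for the calls followed by doubling. The last call costs $\mathcal O(\log n)$ per key. ∎

**Corollary 3.10.** *The expected complexity of Bundled Learned Sort is*

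1. *$\mathcal O(n(\log\log n)^3)$ on every array whose range is at most $2^{\log^{\mathcal O(1)}n}$ times its smallest nonzero gap;*
2. *$\mathcal O(n\log\log n\,(\log\log\rho)^2)$ for every $f\in\mathfrak F_\rho$;*
3. *$\mathcal O(n)$ for every fixed density with $\mathbb E[(\log\log(4+f(X)))^3]<\infty$, and in particular for every positive tail exponent.*

*Proof.* Part 1 is immediate. For the other parts, note that scaling keys from $[0,1]$ does not shrink their gaps. Put $G=\log(1/\varepsilon_i)$ if $\varepsilon_i\le n^{-2}$, and $G=0$ otherwise. Lemma 3.4 and monotonicity give
$$\Pr[G\ge s]\le\Pr[\log f(X)>s/4]+2\cdot2^{-s/4}\qquad\text{for all }s>0.$$
If $f\le\rho$, then $\mathbb E\log^2(2+G)=\mathcal O((\log\log\rho)^2)$, which proves part 2. Whenever $G>0$, we have $\log\log n\le\log G$. Key $i$ therefore costs $\mathcal O(\log^3(2+G))$, and this has bounded expectation under the hypothesis of part 3. ∎

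## 4 Discussion

**Comparison with Sato & Matsui (2025).** Their framework gives $\mathcal O(n\log\log n)$ time from any model that produces small buckets in linear time. By Theorem 3.5, an $\mathcal O(1)$-local sort with at most $n/2$ training keys can achieve this bound throughout $\mathfrak F_\rho$ exactly when $\rho\le n^{\mathcal O(\log\log n)}$. Some distributional assumption is therefore necessary for every choice of model.

The same theorem shows that large bundles are necessary. On the hard density with $\rho=2^{\log^2n}$, any such sort that matches our running time must combine $\Omega(\log n/(\log\log n)^3)$ keys in one number.

**Limitations of the model.** Both results assume exact arithmetic with rounding to array indices. The lower bound does not apply to algorithms that mask or hash the binary representation of a key, or that exploit floating-point rounding to do so. When those operations are available, the integer sorts of Section 2.3 are faster than ours.

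**Implementation considerations.** The constants in Section 3.3 were chosen to simplify the proofs. They are far too large for practice, and we report no experiments. After the initial scaling, the algorithm forms only linear combinations of keys.

**Open problems.** Our upper bound depends on the gaps between keys. We do not know whether $n(\log\log n)^{\mathcal O(1)}$ time is possible on this machine for all real arrays. We also have no superlinear lower bound for sorts without a locality restriction.

## 5 Conclusion

We determined the optimal cost of indexing and of key-by-key sorting as a function of the density ratio. Recursive PCFs attain this cost, so richer CDF models cannot improve the guarantee. Evaluating PCFs at sums of keys does improve it, from $\Theta(\log n)$ to $\mathcal O((\log\log n)^3)$ per key when $\rho=2^{\log^2n}$.

## A Proofs

Appendices A.1–A.4 complete Section 3.2. Appendix A.5 analyzes bundled bucketing.

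### A.1 Proof of Lemma 3.2

We use two standard facts.

- **Warren's bound** (Goldberg & Jerrum, 1995). A list of $p\ge S\ge1$ polynomials of degree at most $\Delta$ in $S$ real variables takes at most $(8e\Delta p/S)^S$ sign vectors in $\{-,0,+\}^p$.
- **Thom's lemma** (Basu et al., 2006). The set on which a univariate polynomial and all its derivatives have prescribed signs is empty, a point, or an interval.

Put $A=32(N+1)2^H$, $Q=A^{20}$, and $\Delta=2^{H+1}$. Stage 0 is the interval $[0,1]$. To obtain stage $h$, divide each interval of stage $h-1$ into $2Q$ equal closed *slots*. Choose one of its left $Q$ slots and one of its right $Q$ slots.

The uniform density $g$ on stage $H$ equals $Q^H$ on its support. It gives probability $2^{-h}$ to each interval of stage $h$.

A *circuit* is a sequence of gates. Each gate is a real constant, or an arithmetic operation whose operands are $x$ or earlier gates. The *values* of the circuit are $x$ and its gates. The circuit *splits* an interval if, for some value $y$ and some integer $0\le t\le N$, the interval has points $x,x'$ at which $y$ is defined and $y(x)<t\le y(x')$.

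**Lemma A.1.** *Given stage $h-1$, where $1\le h\le H$, stage $h$ can be chosen so that every circuit of depth at most $H$ with at most $2^h/32$ gates splits fewer than $2^h/8$ of its intervals.*

*Proof.* Let $M=2^h$ and $S=\lfloor M/32\rfloor$. Pad each circuit to exactly $S$ gates. Its *skeleton* records the operations and their operands. Its constants form a vector $\theta\in\mathbb R^S$, with unused coordinates ignored. There are at most $(1+4S^2)^S\le A^{3S}$ skeletons.

Fix a skeleton. Formal arithmetic on fractions writes each value as $y=U_y/V_y$, with $U_y,V_y$ polynomials in $(x,\theta)$ of degree at most $2^H$. Wherever $y$ is defined, $V_y\ne0$. At such points $y-t$ has the sign of
$$R_{y,t}=(U_y-tV_y)V_y,$$
which has degree at most $\Delta$.

Consider the derivatives $\partial_x^rR_{y,t}$ for $0\le r\le\Delta$, evaluated at all slot endpoints. These are polynomials in $\theta$. Their number is at most
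$$(S+1)(N+1)(\Delta+1)\cdot2MQ\le2A^4Q .$$
By Warren's bound, they take at most $(A^6Q)^S$ sign vectors. This bound is also true when $S=0$.

Given $\theta$, call a slot *marked* if one of these derivatives has different signs at the two endpoints of the slot. The sign vector determines the set of marked slots. On an unmarked slot, every $R_{y,t}$ has constant sign by Thom's lemma. Hence every split slot is marked.

A marked slot contains a root of a derivative that is not identically zero in $x$. For each pair $(y,t)$ there are at most $\Delta(\Delta+1)/2$ such roots, and each root lies in at most two slots. So at most $(S+1)(N+1)\Delta(\Delta+1)\le A^4$ slots are marked.

Over all circuits, there are therefore at most $A^{3S}(A^6Q)^S=A^{29S}\le A^M$ possible marked sets, each of size at most $A^4$.

Now choose the $M$ slots of stage $h$ independently and uniformly. A fixed marked set contains at least $M/8$ of them with probability at most
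$$2^M(A^4/Q)^{M/8}=2^MA^{-2M}.$$
The union bound gives a total probability of at most $(2/A)^M<1$. ∎

*Proof of Lemma 3.2.* Choose every stage by Lemma A.1. Consider a program that cuts at least a quarter of the intervals of stage $H$. We may assume that its expected cost is below $H/8$.

Let $p(v)$ be the probability that $x\sim g$ visits node $v$. Let $T_h$ be the set of internal nodes $v$ with $p(v)\ge2^{-h}$ and depth at most $H$, where the root has depth 1. This set is finite and closed under taking ancestors. Its constant and arithmetic nodes therefore form a circuit of depth at most $H$.

An interval that contains a cut interval is itself cut. So at least a quarter of the intervals of stage $h$ are cut. For each such interval $I$, let $v_I$ be the last node visited by all points of $I$. This is a branching node, and $p(v_I)\ge2^{-h}$.

If $v_I$ has depth greater than $H$, every point of $I$ costs more than $H$. By Markov's inequality, this happens for fewer than $2^h/8$ intervals. Thus $v_I\in T_h$ for at least $2^h/8$ intervals, and the circuit of $T_h$ splits all of them. Lemma A.1 gives $|T_h|>2^h/32$.

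For every node $v$, the sum of $2^{-h-1}$ over all $h$ with $2^{-h}\le p(v)$ is at most $p(v)$. Summing over internal nodes,
$$\mathbb E[\text{cost}]=\sum_vp(v)\ge\sum_{h=1}^H2^{-h-1}|T_h|\ge\frac H{64}.\qquad∎$$

### A.2 Proof of Lemma 3.3

Call a set of keys *full* if it meets the interior of each of the $2^H$ intervals. A set of at least $n-1$ samples fails to be full with probability at most $\sqrt n\,(1-\lambda/\sqrt n)^{n-1}=o(1)$.

**Indexing.** Fix a full key set and the random choices. The query algorithm becomes a program of range $N$, with $\mathcal O(1)$ nodes per real operation. Stored reals become constants, and a comparison becomes a subtraction followed by a rounding.

The endpoints of each interval have different ranks, so the program cuts every interval. Lemma 3.2 and $f\ge\lambda g$ give the bound.

**Sorting.** Fix $i$, the other keys, and the random choices. Run the algorithm on $x_i=x$ until it halts or declares $x_i$ a training key.

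During this run, the control flow and every register whose support omits $i$ are determined by the earlier outcomes of tests involving $x_i$. The run is therefore a program $\Pi_i$ of range $N$. It needs at most three nodes for each operation that has $i$ in the support of an operand, and no nodes for other operations. The operands of one operation involve at most $2k$ non-training keys. Hence the total cost $T$ satisfies
$$\sum_i\mathrm{cost}(\Pi_i,x_i)\le6kT.\tag{2}$$

Let $q_i$ be the probability, over $x\sim g$, that $\Pi_i$ ends in a declaration. Since $f\ge\lambda g$, the bound on the number of training keys gives $\sum_i\lambda\,\mathbb E q_i\le\frac59\lambda n$. For a uniformly random $i$, Markov's inequality yields $\Pr[q_i>3/4]\le20/27$. So with probability at least $7/27-o(1)\ge1/4$, the other keys are full and $q_i\le3/4$.

Assume this event, and consider an interval that $\Pi_i$ does not cut. Its common path cannot end in an output, because no permutation is correct at both endpoints. The path must end in a declaration. The uncut intervals thus form a fraction at most $q_i\le3/4$, and Lemma 3.2 applies to $\Pi_i$.

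Using $f\ge\lambda g$ again in (2), we obtain
$$6k\,\mathbb ET\ge n\cdot\lambda\cdot\frac14\cdot\frac H{64}.\qquad∎$$

### A.3 Proof of Lemma 3.4

Let $X'$ be one of the other samples. Conditioning on $X'$ gives
$$\Pr\big[|X-X'|\le2^{-s}\text{ and }f(X)\le2^{s/4}\big]\le2\cdot2^{-3s/4}.$$
Sum over the at most $n\le2^{s/2}$ other samples, and add $\Pr[f(X)>2^{s/4}]$. ∎

### A.4 Proof of Theorem 3.7

We use two facts about a fixed definable family $\{D_\theta:\theta\in\mathbb R^S\}$ in an o-minimal structure.

- If $D_\theta\subseteq\mathbb R$, the size of its boundary is bounded independently of $\theta$ (van den Dries, 1998).
- If $D_\theta\subseteq\mathbb R^r$, the family has $\mathcal O(p^S)$ distinct intersections with any set of $p$ points (Johnson & Laskowski, 2010; Aschenbrenner et al., 2016).

Allow the new operations in circuits and programs. We show that Lemma A.1 still holds when $Q$ is sufficiently large. All constants below may depend on $H$, $N$, and the operations, but not on $Q$.

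Fix one of the finitely many skeletons. Let $E_\theta$ be the union, over all values $y$ and integers $0\le t\le N$, of the boundaries of the sets
$$\{x:y(x)\text{ is defined and }y(x)\ge t\}.$$
By the first fact, $|E_\theta|=\mathcal O(1)$. Mark the slots that meet $E_\theta$. Then $\mathcal O(1)$ slots are marked, and they include every split slot.

The relation "$[a,b]$ meets $E_\theta$" is definable. By the second fact, applied to the $MQ$ endpoint pairs, there are $\mathcal O(Q^S)$ marked sets. The union bound in Lemma A.1 becomes $\mathcal O(Q^{S-M/8})$, which tends to zero because $S\le M/32$.

Choose $Q$ large enough for all $h\le H$. The remaining arguments in Appendices A.1 and A.2 do not depend on the available operations. Apply them with $N=n$, $H=\lfloor\frac12\log n\rfloor$, and $f=(9g+1)/10$. ∎

### A.5 Proof of Lemma 3.8

We treat training, decoding, and running time in turn.

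**Lemma A.2.** *We have $|\mathcal C|=\mathcal O(\alpha^6)$. After $\mathcal O(m^{3/4})$ time for training, each operation on types and each lookup in Algorithm 1 takes $\mathcal O(1)$ time.*

*Proof.* We have $|\mathcal F_0|\le\alpha(L+1)\le2\alpha^2$ and
$$|\mathcal F_j|\le(L+1)2^B|\mathcal F_{j-1}|\le2^{3B}|\mathcal F_{j-1}|.$$
Hence $\sum_j|\mathcal F_j|=\mathcal O(\alpha^22^{3dB})=\mathcal O(\alpha^5)$. Closing under halves multiplies this number by at most $2L\le2\alpha$.

Let $\mathcal C^+$ consist of $\mathcal C$ and, for each $\mathbf v\in\mathcal C$, the types $\mathbf u$ of the next depth with $\mathbf v\rightsquigarrow\mathbf u$. It has $\mathcal O(\alpha^7)$ members. The ratio $W(\mathbf u)/W(\mathbf v)$ is a product of factors that are each at most 1. Therefore
$$\mathbf v\rightsquigarrow\mathbf u\quad\text{implies}\quad\mathbf v_0\rightsquigarrow\mathbf u_0\ \text{ and }\ \mathbf v_1\rightsquigarrow\mathbf u_1.\tag{3}$$
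In particular, $\mathcal C^+$ is closed under halves.

Extracting $L+1$ digits from each sample gives all the occupied cells that we need. To list the likely continuations of a type at a given depth, choose the cells one coordinate at a time. Discard a partial tuple once its weight ratio falls below $2^{-B}$. At most $2^B$ partial tuples survive each step, so this takes $\mathcal O(L^22^B\alpha)=\mathcal O(\alpha^4)$ time.

Give the members of $\mathcal C^+$ consecutive identifiers. Comparing all pairs of tuples removes duplicates and builds the tables of halves and concatenations in $\mathcal O(\alpha^{15})$ time. Store $W(\mathbf v)$, $z(\mathbf v)$, and the powers of $\beta$ in real registers. In each test of $\rightsquigarrow$ in Algorithm 1, containment holds by construction, so only weights are compared.

If $P(\ell)=\mathbf v$, then $0\le z(P)-z(\mathbf v)<L\beta^{-\ell}$. All bin indices therefore lie in $[0,\beta^2]$. Since $\beta=\alpha^{\mathcal O(1)}$, a trie with fan-out $\alpha$ and constant depth stores each sparse PCF. The same structure stores the occupied children of each cell.

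The total time is $\mathcal O(\alpha^{15})=\mathcal O(m^{3/4})$. ∎

We carry out the joins by scanning the free bundles in list order, with one waiting place for each type. Define the *ideal run* by replacing `Next` with the rule
$$\text{return }P(\ell+1)\text{ if }P(\ell)\rightsquigarrow P(\ell+1),\text{ and FAIL otherwise}.\tag{4}$$
The bundles of the ideal run depend on the keys, the shift, and the sample. They do not depend on the multipliers.

In the ideal run, every recorded type is correct. A free bundle of level $j$ has its type in $\mathcal F_j$, because both the join and the test in `Advance` preserve this property. Every bundle, free or not, therefore has its current type in $\mathcal C$.

A *false match* consists of a round $\ell$, a bundle $P$ of positive level that exists in that round of the ideal run, and a candidate $\mathbf u$ of $P(\ell)$, such that the parent tuple of $\mathbf u$ differs from $P(\ell+1)$ and
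$$|z(P)-z(\mathbf u)|<2L\beta^{-\ell-2}.\tag{5}$$

**Lemma A.3.** *With probability $1-\mathcal O(1/m)$ there is no false match. In that case Algorithm 1 follows the ideal run, and a miss at $P$ in round $\ell$ implies $P(\ell)\not\rightsquigarrow P(\ell+2)$.*

*Proof.* For $1\le\ell\le L$, the shift modulo $\beta^{-\ell}$ is uniform over at least $\beta$ equally spaced values. A given $y_i$ is therefore within $m^{-3}\beta^{-\ell}$ of a multiple of $\beta^{-\ell}$ with probability at most $3m^{-3}$. With probability at least $1-3/m$, this happens for no $i$ and no $\ell$. Fix such a shift, and fix any sample. This fixes the bundles of the ideal run.

Consider $\ell$, $P$, and a candidate $\mathbf u$ with the wrong parent tuple. Let $j$ be the level of $P$, and index its keys by the subsets $a\subseteq\{1,\dots,j\}$. Then
$$z(P)-z(\mathbf u)=F(c):=\sum_ae_a\prod_{r\in a}c_r,$$
where $e_a$ is the key in position $a$ minus the left endpoint of $u_a$.

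Some key lies outside the parent of its cell $u_a$. A multiple of $\beta^{-\ell-1}$ then lies between that key and the left endpoint of $u_a$. So
$$E:=\max_a|e_a|\ge m^{-3}\beta^{-\ell-1},$$
and (5) implies $|F(c)|\le m^{-16}E$.

Write $c_r=\lfloor\beta c_r^*\rfloor/\beta$, with the $c_r^*$ independent and uniform in $[0,1)$. Then $|F(c)-F(c^*)|\le LdE/\beta\le m^{-16}E$.

For real $p,q$ that are not both zero,
$$\int_0^1|p+tq|^{-1/2}\,dt\le4\max\{|p|,|q|\}^{-1/2}.\tag{6}$$
Indeed, if $|q|\ge|p|/2$, the integral is at most $2\sqrt2\,|q|^{-1/2}$. Otherwise $|p+tq|\ge|p|/2$ throughout.

Write $F=F_0+c_j^*F_1$ and apply (6) to $c_j^*$. Then continue with the half that contains a largest coefficient. Induction gives $\mathbb E|F(c^*)|^{-1/2}\le4^jE^{-1/2}$. By Markov's inequality, (5) has probability at most
$$4^d(2m^{-16})^{1/2}\le2L^2m^{-8}.$$
There are at most $L\cdot m\cdot2^B$ triples $(\ell,P,\mathbf u)$. The union bound proves the first claim.

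Now suppose there is no false match. We show that `Next` obeys (4), by induction on the round and then on the level. Level 0 is immediate.

If the bin of $z(P)$ has an entry, the candidate that wrote it satisfies (5). The entry is therefore $P(\ell+1)$. Parent cells weigh at least as much as their children, so $P(\ell)\rightsquigarrow P(\ell+1)$, as (4) requires. After a miss, (4) follows from (3) and the induction hypothesis for the two halves.

Finally, suppose that $\mathbf u=P(\ell+2)$ is a candidate. Then $0\le z(P)-z(\mathbf u)<L\beta^{-\ell-2}$. So $z(P)$ falls into one of the two bins written for $\mathbf u$, and there is no miss. ∎

**Lemma A.4.** *If there is no false match, Algorithm 1 takes $\mathcal O(md^2)$ time.*

*Proof.* For a given key, let $w_\ell$ be the weight of its cell of depth $\ell$. Define its *loss at step $\ell$* as
$$\begin{cases}\log(w_\ell/w_{\ell+1})&\text{if }w_{\ell+1}>0,\\ B+1&\text{if }w_\ell>0=w_{\ell+1},\\ 0&\text{if }w_\ell=0.\end{cases}$$
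Losses are nonnegative, and their total for one key is at most $\log\alpha+B+1\le(d+2)B$. If $P(t)$ is a type and $P(t)\not\rightsquigarrow P(t')$, then the keys of $P$ together lose more than $B$ in steps $t,\dots,t'-1$.

*Splits.* Suppose that $P$ is formed in round $t$ and split in round $\ell$. Then $P(t)\not\rightsquigarrow P(\ell+1)$. This also holds when `Next` returned FAIL, because $W(P(\ell))\le W(P(t))$. Charge the split to the losses of the keys of $P$ in steps $t,\dots,\ell$.

A key belongs to at most one bundle of each level at a time. Its next bundle of this level is formed after round $\ell$. Each loss is thus charged at most once per level, and each level has at most $(d+2)m$ splits.

*Misses.* By Lemma A.3, a miss in round $\ell$ can be charged to a loss of more than $B$ in steps $\ell$ and $\ell+1$. Caching allows at most one miss per bundle and round. Each loss is thus charged at most twice per level, and each level has at most $2(d+2)m$ misses.

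*Remaining work.* The $d$ positive levels have $\mathcal O(md^2)$ splits and misses in total. Fewer than $m$ bundles of positive level exist at the end, so the number of joins exceeds the number of splits by less than $m$.

After the joins of a round, there are at most $m/L$ free bundles of level $d$, and at most one of each type of lower level. Over all $L$ rounds, the main loop therefore makes at most $m+L|\mathcal C|=\mathcal O(m)$ calls to `Advance`. Each split adds two calls to `Advance`. Each call to `Advance` makes at most one call to `Next`, and each miss adds two more.

The scan in a round takes time proportional to its joins plus the free bundles that remain. By Lemma A.2, every join and every call has constant local cost. ∎

*Proof of Lemma 3.8.* By Lemmas A.2–A.4, with probability $1-\mathcal O(1/m)$ the procedure finds all terminal cells within its budget.

If an unoccupied cell holds at least $\delta$ keys, then the sample avoids $\lceil\delta\rceil$ keys that are consecutive in sorted order. This has probability at most
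$$m\exp(-\alpha\delta/m)\le m\exp(-m^{1/80})=\mathcal O(1/m).$$
This proves the bound on the failure probability.

In every run, a reported cell is either an unoccupied child of an occupied cell or an occupied cell of depth $L$. These cells are pairwise disjoint. So whenever the final checks pass, the partition is correct.

To order the buckets, name each reported cell and each occupied cell other than the root by its parent and its last digit. Radix sort these pairs, and traverse the resulting tree from left to right. This takes $\mathcal O(m)$ time because $\beta=m^{\mathcal O(1)}$.

An unoccupied terminal cell holds fewer than $\delta$ keys, by the final check. In a cell of depth $L$, the original keys differ by at most $2\beta^{-L}\le2^{-L}$. ∎
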